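\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Qcl}{\mathbf{Q}_{\mathrm{cl}}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bOmega}{\bm{\Omega}}
\newcommand{\bDelta}{\bm{\Delta}}
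\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\flow}{\bm{\varphi}}

\title{\LARGE \textbf{A Cascade Perspective on Legged Locomotion: A Short Proof of\\ Stability Transfer from Lipschitz Reduced-Order Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Walking controllers are often designed on a reduced-order model (ROM) and then run on the full-order robot. A theorem of Esteban, Cohen, Ghansah and Ames supports this practice: if the robot converges rapidly enough to a hybrid invariant manifold whose return map shares a fixed point with an exponentially stable ROM, then the gait is locally exponentially input-to-state stable with respect to the modeling error. Its proof combines three substantial results from the literature. This paper gives a short proof that uses none of them, for a gait transversal to the switching surface and a locally Lipschitz ROM. We show that the Poincar\'e map is a cascade, which reduces the theorem to one scalar inequality. The argument also covers continuous ROMs when the error is measured along solutions of the zero dynamics, and examples show that the regularity conditions on the ROM cannot be dropped.
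\end{abstract}

\section{Introduction}
Reduced-order models (ROMs), such as the linear inverted pendulum \cite{kajita} and its hybrid variant \cite{xiong}, describe walking with a few states and make footstep design easy. Hybrid zero dynamics (HZD) \cite{westervelt} also describe walking in low dimension, but do so exactly, by restricting the full-order model (FOM) to an invariant manifold. Esteban, Cohen, Ghansah and Ames \cite{esteban} connect the two by treating their difference as a disturbance. Their main result \cite[Thm.~2]{esteban} states that, under a rapidly exponentially stabilizing control Lyapunov function (RES-CLF) for a hybrid invariant manifold, an exponentially stable ROM sharing a fixed point with the HZD yields a locally exponentially input-to-state stable (E-ISS) gait of the FOM.

The proof in \cite{esteban}, the only one we know, rests on three external results. A converse Lyapunov theorem \cite{jiang} gives E-ISS of the HZD return map, the Poincar\'e theorem of Veer, Rakesh and Poulakakis \cite{veer} carries this to the HZD orbit, and a theorem of Kolathaya et al.\ \cite{kolathaya} lifts it to the FOM. Subsequent work on learned ROMs \cite{halo} transfers stability within the invariant manifold and takes convergence to that manifold as an assumption.

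The arguments closest to ours concern the case without modeling error. For continuously differentiable closed loops, Morris and Grizzle \cite{morris05,morris09} show that the Jacobian of the Poincar\'e map is block triangular. For Lipschitz RES-CLF controllers, Ames et al.\ \cite{ames} compare the full and restricted impact times and return maps, with constants uniform in the controller gain. They then combine the RES-CLF with a converse Lyapunov function. We borrow the triangular structure from the former, and the output decay estimate and weighted sum from the latter. We also use the known device of summing norms along finitely many iterates \cite{geiselhart}.

In this paper, we prove the theorem of \cite{esteban} (Theorem~\ref{thm:main}) using only the implicit function theorem and Lipschitz dependence of ODE solutions on their initial state. Two observations keep the proof short (Sec.~\ref{sec:main}). First, the size of the coupling in a cascade does not affect stability. The coupling therefore needs no bound uniform in the gain, and any Lipschitz constant of the Poincar\'e map will do. Second, once each step is rescaled to unit duration, its whole arc is a Lipschitz function of its starting point. This one fact supplies both the coupling bound and the passage from the Poincar\'e map to the orbit.

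Compared to \cite{esteban}, our statement spells out two conditions that are left implicit there. One is transversality of the gait, a hypothesis of the result that \cite{esteban} invokes from \cite{veer}. The other is Lipschitz continuity of the ROM, for which \cite{esteban} uses a Lipschitz Lyapunov function. In Sec.~\ref{sec:rough} we show that the theorem is false without this second condition, and we prove a version that holds for all continuous ROMs. As in \cite{esteban}, the results are local and the region of attraction may depend on the gain.

\section{Preliminaries}
\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mc{A}}$ for the distance to a set $\mc{A}$, and $\overline{\mc{A}}$ for its closure. For a sequence, $\|\bd\|_\infty\coloneqq\sup_k\|\bd_k\|$. The $j$th iterate of a map $\bQ$ is $\bQ^j$. The class $\mc{K}$ consists of the continuous, strictly increasing functions on $\R_{\geq0}$ that vanish at zero. We often use that a locally Lipschitz map is Lipschitz on compact sets.

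\subsection{Full-Order Models and Zero Dynamics}
As in \cite{esteban}, the FOM has actuated states $\bm{\eta}\in\mc{N}$ and unactuated states $\bz\in\mc{Z}$, where $\mc{X}\coloneqq\mc{N}\times\mc{Z}$ is open in Euclidean space. With $\bx=(\bm{\eta},\bz)$, its dynamics are:
\begin{equation}\label{eq:fom}
\begin{cases}
\dot{\bm{\eta}}=\mathbf{f}(\bx)+\mathbf{g}(\bx)\bu,\quad \dot{\bz}=\bm{\omega}(\bx) & \text{if } \bx\notin\mc{S},\\
\bx^+=\bDelta(\bx^-) & \text{if } \bx^-\in\mc{S},
\end{cases}
\end{equation}
where $\mathbf{f}$, $\mathbf{g}$, $\bm{\omega}$ and $\bDelta:\mc{S}\to\mc{X}\setminus\mc{S}$ are locally Lipschitz. A $C^1$ map $\bpsi:\mc{Z}\to\mc{N}$ defines the embedding $\bm{\iota}(\bz)\coloneqq(\bpsi(\bz),\bz)$ and the manifold $\mc{M}\coloneqq\bm{\iota}(\mc{Z})$.

\begin{definition}[\cite{ames}]
Locally Lipschitz feedbacks $\bu=\bk_\varepsilon(\bx)$, $\varepsilon\in(0,1)$, are \emph{RES-CLF controllers} for $\mc{M}$ if there are $C^1$ functions $V_\varepsilon$ and constants $c_1,c_2,c_3>0$, independent of $\varepsilon$, such that in closed loop:
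\begin{equation}\label{eq:res}
c_1\|\bx\|_{\mc{M}}^2\leq V_\varepsilon(\bx)\leq\frac{c_2}{\varepsilon^2}\|\bx\|_{\mc{M}}^2,\qquad \dot V_\varepsilon\leq-\frac{c_3}{\varepsilon}V_\varepsilon .
\end{equation}
\end{definition}

Let $\flow_t(\bx)$ be the flow of the closed-loop ODE, which is locally Lipschitz in $(t,\bx)$. The hitting time and the Poincar\'e map are the partial functions:
\begin{equation}\label{eq:P}
\begin{aligned}
\tau(\bx)&\coloneqq\inf\{t\geq0\,|\,\flow_t(\bx)\in\mc{S}\},\\
\bP(\bx)&\coloneqq\flow_{\tau(\bDelta(\bx))}(\bDelta(\bx)).
\end{aligned}
\end{equation}
We assume that $\mc{M}$ is \emph{hybrid invariant}: the flow preserves it and $\bDelta(\mc{S}\cap\mc{M})\subset\mc{M}$. Motion in $\mc{M}$ then obeys $\dot{\bz}=\bm{\omega}(\bm{\iota}(\bz))$, which does not involve $\varepsilon$. The HZD return map $\bOmega$ is defined by $\bP\circ\bm{\iota}=\bm{\iota}\circ\bOmega$. A fixed point $\bz^*$ of $\bOmega$, with $\bx^*\coloneqq\bm{\iota}(\bz^*)$ and $T\coloneqq\tau(\bDelta(\bx^*))>0$, gives the periodic orbit:
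\begin{equation*}
\mc{O}\coloneqq\{\flow_t(\bDelta(\bx^*))\,|\,t\in[0,T]\}.
\end{equation*}
This is the image of the HZD orbit under $\bm{\iota}$.

\subsection{Transversality and Local Coordinates}\label{sec:coords}
The orbit is \emph{transversal} (cf.\ \cite[A.2, A.4--A.7]{veer}) if $\mc{O}\cap\overline{\mc{S}}=\{\bx^*\}$ and, on an open neighborhood $\mc{G}$ of $\bx^*$, $\mc{S}$ is the zero set of a $C^1$ function $s$ with $\dot s(\bx^*)<0$. We take $\mc{G}$ so small that $s\geq0$ on $\mc{O}\cap\mc{G}$ and $\bDelta(\bx^*)\notin\overline{\mc{G}}$. As in \cite{veer}, solutions may not start beyond the switching surface, so initial states lie in:
\begin{equation*}
\mc{D}\coloneqq\mc{X}\setminus\{\bx\in\mc{G}\,|\,s(\bx)<0\}.
\end{equation*}

From now on we translate $\bz^*$ to $\bzero$ and write $\bx=(\by,\bz)$ with $\by\coloneqq\bm{\eta}-\bpsi(\bz)$, so that $\mc{M}=\{\by=\bzero\}$ and $\bx^*=\bzero$. This $C^1$ change of coordinates is bi-Lipschitz on compact sets. It keeps the flow locally Lipschitz and affects only the constants in the stability estimates below. After shrinking $\mc{G}$ and $c_1$, independently of $\varepsilon$, \eqref{eq:res} gives:
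\begin{equation}\label{eq:Vy}
V_\varepsilon\geq c_1\|\by\|^2\ \text{on }\mc{G},\qquad V_\varepsilon\leq\frac{c_2}{\varepsilon^2}\|\by\|^2\ \text{on }\mc{X}.
\end{equation}

An impact state $(\by,\bz)\in\mc{S}$ need not have $(\bzero,\bz)\in\mc{S}$, so $\bOmega$ must be extended before it can be evaluated at $\bz$ (see \cite{tucker} for a related extension). Since $\dot{\by}=\bzero$ on $\mc{M}$, transversality gives $\partial s/\partial\bz\neq\bzero$ at the origin. We may thus solve $s=0$ locally for one entry of $\bz$. Overwriting that entry defines a $C^1$ map $\bPi$ into $\mc{S}$ that fixes the points of $\mc{S}$ and leaves $\by$ unchanged. We extend $\bDelta$ by $\bDelta\circ\bPi$, and with it $\bP$ and $\bOmega$; the hybrid system is unaltered. On a small open ball about the origin, $\bDelta$ now takes values in $\mc{D}$, has a Lipschitz constant $\kappa$, and satisfies $\bDelta_{\by}(\bzero,\bz)=\bzero$. Hence:
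\begin{equation}\label{eq:reset}
\|\bDelta_{\by}(\bx)\|\leq\kappa\|\by\|,\qquad\|\bDelta(\bx)\|_{\mc{O}}\leq\kappa\|\bx\|.
\end{equation}

\subsection{Reduced-Order Models and Input-to-State Stability}
A closed-loop ROM is a system $\br_{k+1}=\Qcl(\br_k)$ on a space $\mc{R}$, together with a diffeomorphism $\bXi:\mc{R}\to\mc{Z}$. A fixed point $\br^*$ is \emph{exponentially stable} if $\|\br_k-\br^*\|\leq M\alpha^k\|\br_0-\br^*\|$ for some $M>0$, $\alpha\in(0,1)$, all $k$, and all $\br_0$ near $\br^*$. Set $\bQ\coloneqq\bXi\circ\Qcl\circ\bXi^{-1}$. Along a solution with pre-impact states $\bx_k=(\by_k,\bz_k)$, the \emph{discrepancy} of \cite{esteban} is:
\begin{equation}\label{eq:d}
\bd_k\coloneqq\bOmega(\bz_k)-\bQ(\bz_k).
\end{equation}
Viewing it as an input gives the perturbed Poincar\'e map:
\begin{equation}\label{eq:Pd}
\bP(\bx,\bd)\coloneqq\bP(\bx)+\big(\bzero,\ \bQ(\bz)+\bd-\bOmega(\bz)\big),
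\end{equation}
which reproduces the closed loop when driven by \eqref{eq:d}. We require E-ISS both of this map, as defined in \cite{esteban}, and of the orbit in continuous time, as in \cite{veer}.

\begin{definition}\label{def:iss}
The orbit $\mc{O}$ is \emph{locally E-ISS with disturbance bound $\rho$} if there are $\delta,M,\beta>0$, $\alpha\in(0,1)$ and $\gamma\in\mc{K}$ with two properties. First, for $\|\bx_0\|<\delta$ and any sequence with $\|\bd\|_\infty\leq\rho$, the iterates $\bx_{k+1}=\bP(\bx_k,\bd_k)$ exist for all $k$ and:
\begin{equation}\label{eq:iss-k}
\|\bx_k\|\leq M\alpha^k\|\bx_0\|+\gamma(\|\bd\|_\infty).
\end{equation}
Second, each maximal closed-loop solution with $\bx(0)\in\mc{D}$, $\|\bx(0)\|_{\mc{O}}<\delta$, and discrepancies \eqref{eq:d} bounded by $\rho$ exists for all $t\geq0$ and:
\begin{equation}\label{eq:iss-t}
\|\bx(t)\|_{\mc{O}}\leq Me^{-\beta t}\|\bx(0)\|_{\mc{O}}+\gamma(\|\bd\|_\infty).
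\end{equation}
\end{definition}

\section{From Reduced-Order Models to Full-Order Stability}\label{sec:main}
We can now state \cite[Thm.~2]{esteban} with its regularity conditions made explicit.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:fom} under RES-CLF controllers $\bk_\varepsilon$ for $\mc{M}$, and let $\mc{M}$ be hybrid invariant. Let $\br^*$ be an exponentially stable fixed point of $\Qcl$ such that $\bz^*=\bXi(\br^*)$ is a fixed point of $\bOmega$ with transversal orbit $\mc{O}$. Suppose that $\Qcl$ is Lipschitz near $\br^*$. Then there exist $\overline{\varepsilon},\rho>0$ such that, for every $\varepsilon\in(0,\overline{\varepsilon})$, $\mc{O}$ is locally E-ISS with disturbance bound $\rho$ and a linear gain $\gamma$.
\end{theorem}

The proof uses two lemmas. The first is a Lipschitz form of the familiar continuity of the time to impact \cite{grizzle}. Call $\bx\in\mc{D}$ \emph{regular} if its forward flow first meets $\overline{\mc{S}}$ at a point of $\mc{G}$ where $\dot s<0$. Every point of $\mc{O}$ is regular. We rescale the arc from a regular state to unit duration:
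\begin{equation*}
\bGamma(\theta,\bx)\coloneqq\flow_{\theta\tau(\bx)}(\bx),\qquad\theta\in[0,1].
\end{equation*}

\begin{lemma}\label{lem:arc}
For each $\varepsilon$, the regular states form a relatively open subset of $\mc{D}$, on which $\tau$ and $\bGamma$ are locally Lipschitz.
\end{lemma}
\begin{proof}
Let $\bar{\bx}$ be regular, $\bar\tau\coloneqq\tau(\bar{\bx})$, and $h(t,\bx)\coloneqq s(\flow_t(\bx))$. Choose $a,b>0$, with $b<\bar\tau$ if $\bar\tau>0$, such that $\flow_t(\bx)\in\mc{G}$ and $\partial_th\leq-a$ for $|t-\bar\tau|\leq b$ and $\bx$ near $\bar{\bx}$. For $\bx\in\mc{D}$ close enough to $\bar{\bx}$, the function $h(\cdot,\bx)$ changes sign on this interval, so it has exactly one zero there.

This zero is the first forward contact with $\overline{\mc{S}}$. Indeed, if $\bar\tau>0$, the flow of $\bx$ avoids $\overline{\mc{S}}$ on $[0,\bar\tau-b]$ because that of $\bar{\bx}$ does. If $\bar\tau=0$, the zero is nonnegative because $h(0,\bx)\geq0$. Thus $\bx$ is regular. For two such states, $h(\tau(\bx),\bx)=0=h(\tau(\bx'),\bx')$ gives:
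\begin{equation*}
a|\tau(\bx)-\tau(\bx')|\leq|h(\tau(\bx'),\bx)-h(\tau(\bx'),\bx')|.
\end{equation*}
Since $h$ and $\flow$ are locally Lipschitz, so are $\tau$ and $\bGamma$.
\end{proof}

The second lemma says that $\bP$ is a cascade: $\by$ contracts regardless of $\bz$, and it perturbs $\bOmega$ in proportion to its size.

\begin{lemma}\label{lem:cascade}
There exist $\overline{\varepsilon},\bar r>0$ such that each $\varepsilon\in(0,\overline{\varepsilon})$ admits $\mu,L>0$ with the following property. For all $\bx$ in $\mc{B}\coloneqq\{\|\by\|\leq\mu,\ \|\bz\|\leq\bar r\}$:
\begin{gather}
\bDelta(\bx)\text{ is regular},\qquad T/2<\tau(\bDelta(\bx))<2T,\label{eq:return}\\
\|\bP_{\by}(\bx)\|\leq\tfrac14\|\by\|,\qquad\|\bP_{\bz}(\bx)-\bOmega(\bz)\|\leq L\|\by\|.\label{eq:cascade}
\end{gather}
\end{lemma}
\begin{proof}
We work in the ball where \eqref{eq:reset} holds. Condition \eqref{eq:return} holds at the origin and is open by Lemma~\ref{lem:arc}, so it holds on a compact disk $\{\by=\bzero,\ \|\bz\|\leq\bar r\}$. Motion in $\mc{M}$ does not depend on $\varepsilon$, so one $\bar r$ serves for all $\varepsilon$. For fixed $\varepsilon$, openness extends \eqref{eq:return} from this disk to some $\mc{B}$. On that compact set $\bP=\bGamma(1,\bDelta(\cdot))$ has a Lipschitz constant $L$. As $\bOmega(\bz)=\bP_{\bz}(\bzero,\bz)$, the second bound in \eqref{eq:cascade} follows.

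For the first, $\bP(\bx)\in\mc{G}$, so \eqref{eq:res}, \eqref{eq:Vy} and \eqref{eq:reset} give:
\begin{align*}
c_1\|\bP_{\by}(\bx)\|^2\leq V_\varepsilon(\bP(\bx))&\leq e^{-c_3T/(2\varepsilon)}V_\varepsilon(\bDelta(\bx))\\
&\leq\frac{c_2\kappa^2}{\varepsilon^2}e^{-c_3T/(2\varepsilon)}\|\by\|^2.
\end{align*}
The last coefficient tends to zero with $\varepsilon$. Choose $\overline{\varepsilon}<1$ so that it is at most $c_1/16$ for all $\varepsilon<\overline{\varepsilon}$.
\end{proof}

These two facts are all that we need from the FOM.

\begin{proof}[Proof (of Theorem \ref{thm:main})]
\emph{The ROM.} Since $\bXi$ is locally bi-Lipschitz, $\bQ$ is Lipschitz near $\bzero$ and satisfies $\|\bQ^j(\bz)\|\leq M_0\alpha_0^j\|\bz\|$ there, for some $M_0>0$ and $\alpha_0\in(0,1)$. Fix $J\geq1$ with $M_0\alpha_0^J\leq\frac12$ and set:
\begin{equation}\label{eq:W}
W(\bz)\coloneqq\sum_{j=0}^{J-1}\|\bQ^j(\bz)\|.
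\end{equation}
On a small ball $\|\bz\|\leq R$, $W$ has a Lipschitz constant $\ell\geq1$, so $\|\bz\|\leq W(\bz)\leq\ell\|\bz\|$. With $\alpha\coloneqq1-\frac{1}{2\ell}\geq\frac12$, we get:
\begin{equation}\label{eq:Wdec}
W(\bQ(\bz))=W(\bz)-\|\bz\|+\|\bQ^J(\bz)\|\leq\alpha W(\bz).
\end{equation}
Take $\overline{\varepsilon},\bar r$ from Lemma~\ref{lem:cascade}, and put $r\coloneqq\min\{\bar r,R/(M_0+2)\}$ and $\rho\coloneqq r/(2\ell^2)$. None of these depends on $\varepsilon$.

\emph{From impact to impact.} Fix $\varepsilon<\overline{\varepsilon}$ and define, for $\|\bz\|\leq R$:
\begin{equation*}
U(\bx)\coloneqq W(\bz)+A\|\by\|,\qquad A\coloneqq\max\{1,\,4\ell L,\,r/\mu\}.
\end{equation*}
Suppose that $U(\bx)\leq r$ and $\|\bd\|\leq\rho$. Then $\bx\in\mc{B}$, so $\bx'\coloneqq\bP(\bx,\bd)$ exists, and \eqref{eq:Pd} and \eqref{eq:cascade} give:
\begin{equation*}
\|\by'\|\leq\tfrac14\|\by\|,\qquad\|\bz'-\bQ(\bz)\|\leq L\|\by\|+\|\bd\|\leq2r.
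\end{equation*}
As $\|\bQ(\bz)\|\leq M_0r$, both $\bQ(\bz)$ and $\bz'$ lie in the ball of radius $R$. Using \eqref{eq:Wdec} and $\ell L+A/4\leq\alpha A$, we obtain:
\begin{equation}\label{eq:key}
\begin{aligned}
U(\bx')&\leq\alpha W(\bz)+(\ell L+A/4)\|\by\|+\ell\|\bd\|\\
&\leq\alpha U(\bx)+\ell\|\bd\|.
\end{aligned}
\end{equation}
The right side is at most $\alpha r+\ell\rho=r$, so \eqref{eq:key} can be iterated indefinitely. Since $\|\bx\|\leq U(\bx)\leq(\ell+A)\|\bx\|$, every $\bx_0$ with $\|\bx_0\|\leq r/(\ell+A)$ satisfies:
\begin{equation}\label{eq:discrete}
\|\bx_k\|\leq(\ell+A)\alpha^k\|\bx_0\|+2\ell^2\|\bd\|_\infty,
\end{equation}
which is \eqref{eq:iss-k}.

\emph{Between impacts.} By Lemma~\ref{lem:arc}, for small $\delta$ the compact set $\mc{C}\coloneqq\{\bx\in\mc{D}\,|\,\|\bx\|_{\mc{O}}\leq\delta\}\cup\bDelta(\mc{B})$ consists of regular states with $\tau<2T$. Let $\Lambda\geq1$ be a Lipschitz constant of $\bGamma$ on $[0,1]\times\mc{C}$. An arc that starts on $\mc{O}$ stays on $\mc{O}$ and ends at $\bzero$. Comparing $\bx\in\mc{C}$ with a nearest point of $\mc{O}$ therefore gives:
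\begin{equation}\label{eq:arc}
\|\bGamma(\theta,\bx)\|_{\mc{O}}\leq\Lambda\|\bx\|_{\mc{O}},\qquad\|\bGamma(1,\bx)\|\leq\Lambda\|\bx\|_{\mc{O}}.
\end{equation}
Decrease $\delta$ so that $\Lambda\delta\leq r/(\ell+A)$, and take a solution as in Definition~\ref{def:iss}. Its first impact occurs at a time $t_0<2T$. By \eqref{eq:arc}, $\|\bx(t)\|_{\mc{O}}\leq\Lambda\|\bx(0)\|_{\mc{O}}$ until then, and the pre-impact state satisfies $\|\bx_0\|\leq\Lambda\|\bx(0)\|_{\mc{O}}$. Hence all $\bx_k$ exist, lie in $\mc{B}$, and obey \eqref{eq:discrete}. By \eqref{eq:return}, the impact times satisfy $T/2<t_{k+1}-t_k<2T$, so the solution exists for all time. On the arc from $t_k$ to $t_{k+1}$, \eqref{eq:arc} and \eqref{eq:reset} give:
\begin{equation*}
\|\bx(t)\|_{\mc{O}}\leq\Lambda\|\bDelta(\bx_k)\|_{\mc{O}}\leq\Lambda\kappa\|\bx_k\|.
\end{equation*}
There $t<2T(k+2)$, so $\alpha^k\leq4\alpha^{t/(2T)}$. Substituting \eqref{eq:discrete} yields \eqref{eq:iss-t} with $\beta=\ln(1/\alpha)/(2T)$ and a linear $\gamma$.
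\end{proof}

\begin{remark}
The choice of extension in Sec.~\ref{sec:coords} does not matter for Theorem~\ref{thm:main}. For $\bx_k\in\mc{S}$, the point $(\bzero,\bar{\bz}_k)\coloneqq\bPi(\bzero,\bz_k)\in\mc{S}\cap\mc{M}$ lies within $O(\|\by_k\|)$ of $\bPi(\bx_k)=\bx_k$. Evaluating \eqref{eq:d} at $\bar{\bz}_k$, or with another Lipschitz extension of $\bOmega$, changes $\bd_k$ by $O(\|\by_k\|)$, which only enlarges $L$. Note also that the choice $\bQ=\bOmega$ makes the discrepancy vanish and recovers the exponential stability theorem of \cite{ames}.
\end{remark}

\section{Application to Non-Lipschitz Models}\label{sec:rough}
The pendulum model with linear step feedback used in \cite{esteban} is affine, and hence Lipschitz. In this section, we examine what remains true for less regular ROMs.

\subsection{Continuous Models}
The map $\bOmega$ is Lipschitz even when $\bQ$ is not, so it can replace $\bQ$ in \eqref{eq:W}. The discrepancy is then measured along $J$ steps of the HZD from each impact:
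\begin{equation*}
\bar d\coloneqq\sup_k\max_{0\leq j<J}\big\|(\bOmega-\bQ)\big(\bOmega^j(\bz_k)\big)\big\|,
\end{equation*}
with $J$ as in \eqref{eq:W}. For solutions in $\mc{M}$, $\bar d=\|\bd\|_\infty$.

\begin{theorem}\label{thm:cont}
Let the conditions of Theorem~\ref{thm:main} hold, except that $\Qcl$ is only continuous near $\br^*$. Then there exist $\overline{\varepsilon},\rho>0$ such that, for every $\varepsilon\in(0,\overline{\varepsilon})$, maximal closed-loop solutions that start in $\mc{D}$ close enough to $\mc{O}$ and have $\bar d\leq\rho$ exist for all time. They satisfy \eqref{eq:iss-k} and \eqref{eq:iss-t}, for some $\gamma\in\mc{K}$, with $\bar d$ in place of $\|\bd\|_\infty$.
\end{theorem}
\begin{proof}
Define $W$ by \eqref{eq:W} with $\bOmega$ in place of $\bQ$. It is Lipschitz near $\bzero$, and since $\|\bQ^J(\bz)\|\leq\frac12\|\bz\|$, \eqref{eq:Wdec} becomes:
\begin{equation*}
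W(\bOmega(\bz))\leq\alpha W(\bz)+\|\bOmega^J(\bz)-\bQ^J(\bz)\|.
\end{equation*}
With $\bw_j\coloneqq\bOmega^j(\bz)$, the last difference is the telescoping sum:
\begin{equation*}
\sum_{j=0}^{J-1}\Big[\bQ^{J-1-j}(\bOmega(\bw_j))-\bQ^{J-1-j}(\bQ(\bw_j))\Big].
\end{equation*}
These finitely many iterates of $\bQ$ are uniformly continuous near $\bzero$. For small $R$ there is thus a $\sigma\in\mc{K}$, independent of $\varepsilon$, such that the sum has norm at most $\sigma(\bar d)$ at $\bz=\bz_k$. In the definition of $r$, replace $M_0$ by a Lipschitz constant of $\bOmega$. Since $\|\bz_{k+1}-\bOmega(\bz_k)\|\leq L\|\by_k\|$, \eqref{eq:key} becomes $U(\bx_{k+1})\leq\alpha U(\bx_k)+\sigma(\bar d)$. Choose $\rho$ with $\sigma(\rho)\leq(1-\alpha)r$. Then \eqref{eq:discrete} holds with last term $2\ell\sigma(\bar d)$, and the argument between impacts is unchanged.
\end{proof}

\subsection{Two Counterexamples}
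We first show that Theorem~\ref{thm:main} fails if ``Lipschitz'' is simply replaced by ``continuous.'' Take three unit masses with $\ddot q_1=u$ and $\ddot q_2=\ddot q_3=0$. Let $\bm{\eta}=(q_1,\dot q_1)$, $\bpsi=\bzero$, and $\bz=(q_2,\dot q_2,p,v)$ with $(p,v)=(q_3,\dot q_3)$; here we do not translate $\bz$. The pair:
\begin{equation*}
u=-\frac{2\dot q_1}{\varepsilon}-\frac{q_1}{\varepsilon^2},\qquad V_\varepsilon=\Big(\frac{q_1}{\varepsilon}\Big)^2+\Big(\frac{q_1}{\varepsilon}+\dot q_1\Big)^2
\end{equation*}
satisfies \eqref{eq:res} with $(c_1,c_2,c_3)=(\frac13,3,1)$. Let $\mc{S}=\{q_2=1\}$ and $\phi(p)\coloneqq p/(1+|p|)$, with reset:
\begin{equation*}
\bm{\eta}^+=\bm{\eta},\qquad\bz^+=(0,\,1,\,\phi(p)-q_1,\,q_1).
\end{equation*}
Then $\mc{M}$ is hybrid invariant, each step lasts one time unit, and $\bP_{\bz}(\bx)=(1,1,\phi(p),q_1)$. So $\bOmega(\bz)=(1,1,\phi(p),0)$, and $\bz^*=(1,1,0,0)$ gives a transversal orbit. Let $\bXi$ be the identity and:
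\begin{equation*}
\bQ(\bz)\coloneqq\big(1,\,1,\,\phi(p)\min\{1,|v|e^{1/p^2}\},\,0\big),
\end{equation*}
with third entry zero at $p=0$. This map is continuous, does not increase the distance to $\bz^*$, and has $\bQ^2\equiv\bz^*$. Hence $\bz^*$ is exponentially stable for $\bQ$.

Given any $\varepsilon$ and $n\geq1/\varepsilon$, start from $\bz_0=(1,1,1/n,e^{-n^2})$, $q_1=e^{-n^2-1/\varepsilon}$ and $\dot q_1=-q_1/\varepsilon$. Then $q_1$ decays as $e^{-t/\varepsilon}$, and:
\begin{equation*}
p_k=\frac{1}{n+k},\qquad v_k=e^{-n^2-k/\varepsilon}\geq e^{-1/p_k^2}.
\end{equation*}
Thus $\bd_k=\bzero$ for all $k$, yet $p_k$ does not decay exponentially. The initial state tends to $\bx^*$ as $n\to\infty$, so $\mc{O}$ is not locally E-ISS for any $\varepsilon$.

Continuity cannot be dropped from Theorem~\ref{thm:cont} either, in line with the known fragility of discontinuous systems \cite{lazar}. Take the same system with $\phi(p)=p$. Let the third entry of $\bQ$ be the largest $2^i$, $i\in\mathbb{Z}$, strictly below $|p|$, and zero at $p=0$. This ROM is exponentially stable. However, a solution in $\mc{M}$ with $p_0$ just above $2^i$ has $p_k\equiv p_0$, while $\bar d=p_0-2^i$ is arbitrarily small. This contradicts \eqref{eq:iss-k} as $k\to\infty$.

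\section{Conclusion}
This paper gave a self-contained proof of the stability transfer theorem of \cite{esteban} for transversal gaits and locally Lipschitz ROMs, together with a version for continuous ROMs. Lipschitz dependence of a step on its starting point and rapid decay of the outputs make the Poincar\'e map a cascade, and the E-ISS estimate follows by iterating \eqref{eq:key}. Bounding the discrepancy and the region of attraction for a given robot remains a separate problem.

\end{document}
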